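\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\vapep}{\textsc{Valued APEP}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\NRD}{\operatorname{NRD}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}

\title{Valued Authorization Policy Existence Problem:\\
A Classification of Capped User-Independent Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Valued Authorization Policy Existence Problem (Valued APEP) asks for a cheapest
assignment of $n$ users to $k$ resources under weighted constraints. We classify its
complexity for every finite language $\Gamma$ of \emph{capped} user-independent
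constraints, that is, constraints which count users only up to a fixed threshold.
We allow arbitrary user costs or, equivalently, linear penalties for understaffing a resource.

The answer is given by one combinatorial invariant, the \emph{interaction dimension}
$\nu=\nu_\Gamma(k)$. For every non-trivial such language, the problem is solved in
$2^{O(\nu\log^2k)}n$ operations and has an exact linear programming formulation of
that size. Conversely, exact formulations require size $2^{\Omega(\nu/\log^3k)}$,
unconditionally. Moreover, 3-SAT with $\Omega(\nu/\log^2k)$ clauses reduces to the
problem, non-uniformly, in time $2^{O(k)}$.

For languages of arity at most two we obtain a dichotomy: $\nu$ is either $\Theta(k)$
or $\Theta(k^2)$, and a finite test decides which. For constraints with a single
counter, of any arity, $\nu$ is within a constant factor of the non-redundancy of an
associated Boolean relation.
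\end{abstract}

\section{Introduction}\label{sec:intro}

An authorization policy has to respect rules such as separation of duty while leaving
enough people in a position to do the work. Berg\'e \emph{et al.}~\cite{BCGW} formalized
the search for such a policy as the \textsc{Authorization Policy Existence Problem} (APEP).
Crampton, Eiben, Gutin, Karapetyan and Majumdar~\cite{CEGKM} introduced \vapep{}, in
which violations have costs and a cheapest policy is sought. The parameter is the number
$k$ of resources.

Most practical constraints are user-independent: they are unaffected by renaming the
users. For workflows, where each resource has one user, this property alone gives an
$O^*(2^{k\log k})$ algorithm~\cite{CGK}. For APEP it does not even give fixed-parameter
tractability, unless $\mathsf{FPT}=\mathsf{W[2]}$~\cite{CEGKM}. Crampton \emph{et al.}
recover tractability when some optimal policy is small, by enumerating user profiles.
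For six standard kinds of constraints with fixed cardinality bounds, their running time
is $O^*(2^{O(k^4)})$, and separate arguments give better bounds for two subfamilies.
They also find experimentally that a formulation built on user profiles scales well in
a general-purpose solver.

This leaves a basic question. Given the kinds of constraints that an organization uses,
how fast can optimal policies be found, and how small can an exact formulation be?
Counting the possible outcomes of the constraints does not answer it. Let $A(r)$ be the
set of users assigned to $r$, and consider a constraint that charges a penalty when
\begin{equation}\label{eq:example}
 |A(r)|=j\quad\text{and}\quad A(r)\subseteq A(r').
\end{equation}
For both $j=1$ and $j=2$, about $k^2/4$ such constraints can be violated or satisfied
independently, using $O(k)$ users. We will see that the first language has exact
formulations of size $2^{k^{1+o(1)}}n$, whereas the second requires size $2^{k^{2-o(1)}}$.

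In this paper we answer the question for all finite languages of \emph{capped}
constraints. Such a constraint involves a bounded number of resources, and its value
depends on how many users hold each non-empty subset of them, counted up to a fixed
threshold. The class contains the six standard kinds with fixed cardinality bounds and
eventually constant penalties. It also contains all user-independent workflow
constraints of bounded arity. Throughout, the cost of giving a set of resources to a
user is arbitrary. This amounts to admitting linear penalties for understaffing in the
model of~\cite{CEGKM}, and our lower bounds need it.

We define the \emph{interaction dimension} $\nu$ of a language. Roughly, it is the largest
number of constraints each of which can be made to depend, non-additively, on its own
pair of yes/no decisions taken by two users. Our main result says that these pairwise
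interactions account for all of the difficulty. The logarithm of the size of a smallest
exact linear program is $\nu$, up to polylogarithmic factors in $k$ and apart from the
linear dependence on $n$. There is an algorithm with a corresponding running time, and
a reduction from 3-SAT which shows that its exponent is nearly optimal if $\nu$ is
polynomially larger than $k$ and 3-SAT needs nearly exponential circuits.

The main work is to obtain an algorithm from the absence of many interactions. We first
guess a short description of the policy, after which each constraint depends on
boundedly many users. We then partition the choices of those users into few product
sets, on each of which \emph{every} constraint is a sum of costs of individual users.
What remains is a shortest path problem.

Section~\ref{sec:background} gives definitions and the known results that we use.
Section~\ref{sec:dimension} introduces the interaction dimension and states the main
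theorem, which is proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.
Sections~\ref{sec:binary} and~\ref{sec:counter} evaluate the dimension for binary
constraints and for single counters. Related work and open questions are in
Sections~\ref{sec:related} and~\ref{sec:conclusion}.

\section{Background}\label{sec:background}

Let $R$ be a set of $k$ resources and $U$ a set of $n$ users. For a relation
$A\subseteq U\times R$, the \emph{type} of a user $u$ is the set $A(u)\subseteq R$ of
resources that $u$ holds. The relation is \emph{complete} if every resource is held by
someone. We write $[h]=\{1,\dots,h\}$.

\subsection{Capped constraints}

For an arity $a$, the elements of $\Sigma=\{0,1\}^a$ are \emph{letters} and the elements
of $\mathbb N^\Sigma$ are \emph{count vectors}. The unit vector of a letter $\sigma$ is
$e_\sigma$. A count vector $z$ is \emph{complete} if for each $j\in[a]$ some letter
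$\sigma$ has $\sigma_j=1$ and $z_\sigma>0$.

\begin{definition}[capped constraint]
A \emph{template} of arity $a$ with \emph{cap} $\tau\ge1$ is a function
$w:\mathbb N^\Sigma\to\mathbb N$ whose value depends only on the numbers
$\min(z_\sigma,\tau)$ for $\sigma\ne0$. A \emph{constraint} $c$ is a template $w$ together
with a \emph{scope} $(r_1,\dots,r_a)$ of distinct resources. The letter $T|c$ of a type
$T$ at $c$ has $j$-th entry $1$ iff $r_j\in T$. For a relation $A$ we put
\[
 z_c(A)=\sum_{u\in U}e_{A(u)|c},\qquad w_c(A)=w(z_c(A)).
\]
\end{definition}

A \emph{language} $\Gamma$ is a finite set of templates. We always assume that it is
\emph{non-trivial}: some template is non-constant on complete count vectors. We let
$\tau$ be a common cap and $q$ the largest number of letters of a template. The set of
all constraints over $R$ with templates in $\Gamma$ is $\cC$, so $|\cC|=k^{O(1)}$.
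Asymptotic notation refers to large $k$ and hides constants that depend on $\Gamma$.

For $\Theta\subseteq\Sigma$ we write $\tau\Theta=\tau\sum_{\sigma\in\Theta}e_\sigma$.
We often use the following consequence of the cap: if $z\ge\tau\Theta$, then adding
letters from $\Theta$ to $z$ does not change $w(z)$.

\subsection{Valued APEP}

An instance of $\vapep\langle\Gamma\rangle$ consists of weights
$\lambda_c\in\mathbb N$ for $c\in\cC$ and a table of costs
$\omega:U\times2^R\to\mathbb Z$. The task is to find a complete relation $A$ minimizing
\[
 \sum_{u\in U}\omega(u,A(u))+\sum_{c\in\cC}\lambda_cw_c(A).
\]

In~\cite{CEGKM}, each function $\omega(u,\cdot)$ is monotone and vanishes at $\emptyset$.
Our version is theirs with additional cardinality constraints $(r,\ge,n)$ having linear
penalties. Indeed, such penalties are sums over users and can be moved into $\omega$.
Conversely, replace $\omega(u,T)$ by $\omega(u,T)-\omega(u,\emptyset)+M|T|$ for a large
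$M$, and charge $M(n-|A(r)|)$ for each $r$. The new costs are monotone, and the objective
changes by a constant.

\subsection{Exact formulations}

Let $\xi^A\in\{0,1\}^{U\times2^R}$ have $\xi^A_{u,T}=1$ iff $A(u)=T$. These are the
variables of the user-profile formulation in~\cite{CEGKM}. For given $R$, $U$ and
$\lambda$, let
\[
 E=\operatorname{conv}\Bigl\{(\xi^A,\theta): A\text{ is complete and }
 \theta\ge\sum_{c}\lambda_cw_c(A)\Bigr\}.
\]
An \emph{exact formulation} is a polyhedron that has $E$ as an affine image. Its
\emph{size} is its number of inequalities. For every $\omega$, minimizing
$\theta+\sum\omega(u,T)\xi_{u,T}$ over it gives the optimum, with no integer variables.
The least size is the \emph{extension complexity} of $E$. This quantity cannot increase
when we pass to a face or to an affine image.

\subsection{Known results}

We use the following three facts.
\begin{enumerate}
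\item[(K1)] For constant $K$, one can construct in polynomial time $O(\log(s+1))$ maps
$[s]\to[K]$ such that every set of at most $K$ elements is mapped injectively by one of
them~\cite{AYZ}.
\item[(K2)] For $t=2^g\ge2$, the Bene\v s network has $2g+1$ levels of $t$ nodes and $4gt$
edges. Each node has two neighbours in each adjacent level. Every bijection from the
first level to the last is realized by node-disjoint paths that pass through the levels
in order~\cite{Leighton}.
\item[(K3)] There are bounded-degree graphs on $N$ vertices whose independent set
polytopes have extension complexity $2^{\Omega(N/\log N)}$~\cite{GJW}.
\end{enumerate}

\section{Interaction dimension}\label{sec:dimension}

The \emph{mixed difference} of $\varphi:\{0,1\}^2\to\mathbb Z$ is
$\varphi(0,0)-\varphi(0,1)-\varphi(1,0)+\varphi(1,1)$.

\begin{definition}[interaction dimension]
A \emph{system} of size $h$ consists of distinct constraints $c_1,\dots,c_h\in\cC$ and a
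finite set of users. Each user $x$ has a set $J_x\subseteq[h]$ of \emph{indices}, possibly
empty, and a map $T_x:\{0,1\}^{J_x}\to2^R$. Each index belongs to exactly two users, its
\emph{owners}. For a choice $\beta=(\beta_x)_x$ of bits, let $A_\beta$ give each user $x$
the type $T_x(\beta_x)$. We require that every $A_\beta$ is complete and that, for each
index $i$ with owners $x$ and $y$,
\[
 w_{c_i}(A_\beta)=\varphi_i(\beta_x(i),\beta_y(i))\quad\text{for all }\beta,
\]
where $\varphi_i$ has non-zero mixed difference. The \emph{interaction dimension}
$\nu_\Gamma(k)$ is the largest size of a system.
\end{definition}

For example, take~\eqref{eq:example} with $j=2$ and split $R$ into a left and a right half.
Give each left resource two users of its own, who decide freely which right resources to
hold. One more user holds all right resources. The constraint on a left resource $r$ and
a right resource $r'$ is the product of two bits, so $\nu_\Gamma(k)\ge\lfloor k^2/4\rfloor$.

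\begin{theorem}\label{thm:main}
Let $\Gamma$ be a non-trivial finite language of capped templates, and let
$\nu=\nu_\Gamma(k)$.
\begin{enumerate}
\item[(a)] $\vapep\langle\Gamma\rangle$ can be solved with $2^{O(\nu\log^2k)}n$ arithmetic
operations. An exact formulation of size $2^{O(\nu\log^2k)}n$ can be constructed within
the same bound.
\item[(b)] For every large $k$ there are $n=k^{O(1)}$ and weights $\lambda$ for which
every exact formulation has size $2^{\Omega(\nu/\log^3k)}$.
\item[(c)] For some $N=\Omega(\nu/\log^2k)$, satisfiability of 3-CNF formulas with at most
$N$ clauses reduces to $\vapep\langle\Gamma\rangle$ with $k$ resources and $k^{O(1)}$ users.
The reduction takes time $2^{O(k)}$, given advice that depends only on $k$.
\end{enumerate}
\end{theorem}

Suppose that $\nu\ge k^{1+\delta}$ for some $\delta>0$, and that 3-SAT with $N$ clauses needs
circuits of size $2^{N^{1-o(1)}}$. Then (c) excludes running time
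$O^*(2^{\nu^{1-\varepsilon}})$ for every $\varepsilon>0$.

We begin with some elementary properties of systems. From now on $\nu=\nu_\Gamma(k)$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] Any subset of the indices of a system yields a system. Hence $\nu$ is within a
constant factor of $\max_{w\in\Gamma}\nu_{\{w\}}(k)$.
\item[(ii)] Each $T_x$ is injective, so $|J_x|\le k$.
\item[(iii)] A system of size $h$ needs only $O(h+k)$ users.
\item[(iv)] For each constant $b\ge1$, $\nu_\Gamma(\lfloor k/b\rfloor)=\Omega(\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), fix the discarded bits to $0$. For (ii), if two choices that differ in bit $i$
gave $x$ the same type, then $\varphi_i$ would not depend on the bit of $x$. For (iii), at
most $2h$ users own an index. Among the others, keep up to $\tau$ users for each letter at
each $c_i$, and up to one holder of each resource. For (iv), a random set of
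$\lfloor k/b\rfloor$ resources contains a given scope with probability $\Omega(1)$. Keep the
indices whose scopes it contains and intersect all types with it.
\end{proof}

The next lemma lets us put many constraints into prescribed states at once, even when
their scopes overlap.

\begin{lemma}\label{lem:context}
Let $c_1,\dots,c_h$ be constraints and $z_1,\dots,z_h$ count vectors for them with entries at
most $\tau$. There are a set $I\subseteq[h]$ of size $\Omega(h)$ and a set of users with
fixed types such that, for each $i\in I$, their count vector at $c_i$ agrees with $z_i$ on
non-zero letters. These users hold every resource outside the scopes of the $c_i$, $i\in I$.
\end{lemma}

\begin{proof}
A constant fraction of the indices have the same arity $a$ and the same vector $z$. Colour
the resources at random by $\gamma:R\to[a]$. Keep an index if the $j$-th resource of its
scope has colour $j$ for all $j$. Some colouring keeps at least an $a^{-a}$ fraction. For each
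letter $\sigma$, take $z_\sigma$ users of type $\{r:\sigma_{\gamma(r)}=1\}$. Add one user who holds
exactly the resources outside the kept scopes.
\end{proof}

For a template $w$ and $\Theta\subseteq\Sigma$, define
\[
 \cl(\Theta)=\{\sigma: w(z+\tau\Theta+e_\sigma)=w(z+\tau\Theta)\text{ for all complete }z\}.
\]
These are the letters that cease to matter once all letters of $\Theta$ reach the cap.
The operator is monotone, and $\cl(\Theta)$ contains $\Theta$ and $0$. Removing letters one
at a time shows that $w(z+\tau\cl(\Theta))=w(z+\tau\Theta)$ for complete $z$. Thus
$\cl(\cl(\Theta))=\cl(\Theta)$. We call $\Theta$ \emph{closed} if $\cl(\Theta)=\Theta$.
At a constraint, closure always refers to the template of that constraint.

\begin{lemma}\label{lem:diagonal}
Suppose that there are distinct constraints $c_1,\dots,c_h$, closed sets $\Theta_i$ at $c_i$,
and types $T_1,\dots,T_h$ such that $T_j|c_i\in\Theta_i$ iff $j\ne i$. Then $h=O(\nu)$.
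\end{lemma}

\begin{proof}
Fix $i$ and let $\sigma=T_i|c_i$. As $\sigma\notin\cl(\Theta_i)$, there is a complete $z$ for
which the sequence $g_i(m)=w(z+\tau\Theta_i+me_\sigma)$, $m\ge0$, is not constant. It is constant
for $m\ge\tau$, so it is not affine. Choose $m_i$ with
$g_i(m_i)-2g_i(m_i+1)+g_i(m_i+2)\ne0$. Let $z_i$ be $z+\tau\Theta_i+m_ie_\sigma$ with its entries
truncated at $\tau$.

Take the set $I$ and the users given by Lemma~\ref{lem:context}. They hold all resources,
since each $z_i$ is complete. For each $i\in I$, add two users, each choosing between
$\emptyset$ and $T_i$. At $c_i$, the users added for other indices have letters in
$\Theta_i$, and $z_i\ge\tau\Theta_i$. So the value of $c_i$ is $g_i(m_i+\beta+\beta')$, where
$\beta,\beta'$ are the bits of its two users. This is a system of size $|I|=\Omega(h)$.
\end{proof}

In particular, $\nu=\Omega(k)$. To see this, take a template that is non-constant on
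complete vectors. It has a letter $\sigma\notin\cl(\emptyset)$, as otherwise
$w(z)=w(z+z')=w(z')$ for all complete $z,z'$. Apply Lemma~\ref{lem:diagonal} to $\Omega(k)$
disjoint scopes, with $\Theta_i=\cl(\emptyset)$ and with $T_i$ the subset of the $i$-th scope
given by $\sigma$.

\section{An algorithm for capped constraints}\label{sec:upper}

In this section we prove Theorem~\ref{thm:main}(a). The algorithm does not need to know $\nu$.

\subsection{Traces}

The \emph{trace} of a family $\cT$ of types is
\[
 \tr(\cT)=\bigl(\cl(\{T|c:T\in\cT\})\bigr)_{c\in\cC}.
\]
The trace of a set of users is the trace of their types. Since $\tr(\cT\cup\{T\})$ is
determined by $\tr(\cT)$ and $T$, all traces can be listed in time $2^{O(k)}$ per trace.
Let $\ell$ be the binary logarithm of their number.

\begin{lemma}\label{lem:traces}
We have $\ell=O(\nu\log k)$. Every set of users has a subset of size at most $\ell$ with
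the same trace.
\end{lemma}

\begin{proof}
For a trace $t$, let $\cT_t=\{T:T|c\in t_c\text{ for all }c\}$. Then $\tr(\cT_t)=t$. Choose a
minimal set of constraints $c_1,\dots,c_h$ whose conditions $T|c_i\in t_{c_i}$ already define
$\cT_t$. By minimality, for each $i$ some type violates the $i$-th condition and none of the
other $h-1$. Lemma~\ref{lem:diagonal} gives $h=O(\nu)$. The pairs $(c_i,t_{c_i})$ determine $t$,
and each takes $O(\log k)$ bits to describe.

For the second claim, take a minimal subset $B$ with the given trace. Suppose that
$B_1,B_2\subseteq B$ have equal traces and $u\in B_1\setminus B_2$. Then all letters of $u$
lie in the trace of $B_2$, so $u$ can be removed from $B$, a contradiction. Hence the
$2^{|B|}$ subsets of $B$ have distinct traces.
\end{proof}

\subsection{Frames}

Put $\tau'=\tau2^q$ and $K=q\tau'+1$. For each $s\le K\ell+k$, fix colourings
$\chi_1,\dots,\chi_p:[s]\to[K]$ as in (K1). Here $p=O(\log k)$. The elements of $[s]$ are
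called \emph{slots}, and the sets $\chi_j^{-1}(b)$ are \emph{classes}.

\begin{definition}[frame]
A \emph{frame} consists of a number $s\le K\ell+k$, a slot $x_r$ for each resource $r$, a
trace $t^0$, and a trace $t^{j,b}$ for each $j\in[p]$ and $b\in[K]$. It determines the
family $\cF_0=\cT_{t^0}$ and, for each slot $x$, the family
\[
 \cF_x=\Bigl\{T\in\bigcap_{j\in[p]}\cT_{t^{j,\chi_j(x)}}: r\in T\text{ whenever }x_r=x\Bigr\}.
\]
A relation \emph{fits} the frame if $s$ distinct users can be placed in the slots so that
the user in slot $x$ has a type $T_x\in\cF_x$, the users in each class $\chi_j^{-1}(b)$ have
trace exactly $t^{j,b}$, and all other users have types in $\cF_0$.
\end{definition}

A relation that fits a frame is complete. The number of frames is
$2^{O(k\log k+p\ell)}=2^{O(\nu\log^2k)}$.

Call a frame \emph{good} if $\cF_1,\dots,\cF_s$ are non-empty and each constraint $c$ has a
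closed set $\Theta_c$ and a set $L_c$ of fewer than $K$ slots with the following properties.
\begin{enumerate}
\item[(G1)] If $x\in\{0,\dots,s\}\setminus L_c$ and $T\in\cF_x$, then $T|c\in\Theta_c$.
\item[(G2)] For some $j$ there are pairwise disjoint sets $D_1,\dots,D_{\tau'}\subseteq[K]$,
possibly empty, with $\Theta_c\subseteq\cl\bigl(\bigcup_{b\in D_i}t^{j,b}_c\bigr)$ for every $i$.
\end{enumerate}
Goodness can be tested in time $2^{O(k)}$. For each good frame we fix one choice of the
sets $\Theta_c$ and $L_c$.

\begin{lemma}\label{lem:cover}
Every complete relation fits a good frame.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:traces}, we can choose sets $B_1,\dots,B_K$ of at most $\ell$ users each, where
$B_i$ is a subset of $U\setminus(B_1\cup\dots\cup B_{i-1})$ with the same trace as that set.
Let $B$ consist of these sets and one holder of each resource. Identify $B$ with $[s]$.
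Let $x_r$ be a holder of $r$, let $t^0$ be the trace of $U\setminus B$, and let $t^{j,b}$ be the
trace of $\chi_j^{-1}(b)$. The relation fits this frame.

Fix $c$. Call a letter \emph{frequent} if at least $\tau'$ users of $B$ have it at $c$. Let
$\Theta_c$ be the closure of the set of frequent letters. Let $L_c$ contain the users of $B$
whose letter is not frequent, so that $|L_c|<K$.

Some $B_i$ is disjoint from $L_c$. Its trace at $c$ is contained in $\Theta_c$ and contains
$t^0_c$. This gives (G1) for $x=0$. For a slot $x\notin L_c$, some $\chi_j$ is injective on
$L_c\cup\{x\}$. The class of $x$ under $\chi_j$ avoids $L_c$, so its trace at $c$ is contained in
$\Theta_c$. This gives (G1) for $x$.

Finally, select $\tau'$ users of $B$ for each frequent letter. Fewer than $K$ users are
selected, so some $\chi_j$ is injective on them. Let $D_i$ contain the colour of the $i$-th
selected user of each frequent letter. Then (G2) holds.
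\end{proof}

\begin{lemma}\label{lem:local}
If $A$ fits a good frame, then for every constraint $c$, with template $w$,
\[
 w_c(A)=g_c(T_1,\dots,T_s):=w\Bigl(\tau\Theta_c+\sum_{x\in L_c}e_{T_x|c}\Bigr).
\]
\end{lemma}

\begin{proof}
By (G2) there are $\tau'$ disjoint groups of users, each of whose sets of letters at $c$ has
closure containing $\Theta_c$. At least $\tau$ groups have the same set $\Lambda$ of letters.
Thus $z=z_c(A)$ satisfies $z\ge\tau\Lambda$. As $z$ is complete and
$\Theta_c\subseteq\cl(\Lambda)$,
\[
 w(z)=w(z+\tau\Lambda)=w(z+\tau\Lambda+\tau\Theta_c)=w(z+\tau\Theta_c).
\]
By (G1), all users outside $L_c$ have letters in $\Theta_c$. Their letters can therefore be
removed from the last expression.
\end{proof}

\subsection{Making the constraints additive}

Fix a good frame. Each constraint now depends on fewer than $K$ slots. However, each
slot may have $2^k$ types, and guessing them would cost a factor of $k$ in the exponent.
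We guess only enough to remove the interactions between slots.

A \emph{box} is a product $\cG=\cG_1\times\dots\times\cG_s$ with
$\emptyset\ne\cG_x\subseteq\cF_x$. A function on a box is \emph{additive} if it is a sum of
functions of single slots. This holds iff every mixed difference in two slots, with the
other slots fixed, is zero.

A \emph{square} at $c$ lists two letters for each of two distinct slots of $L_c$, and one
letter for every other slot of $L_c$, such that the resulting four values of $g_c$ have
non-zero mixed difference. There are $O(1)$ squares at each constraint. A box $\cG$
\emph{shatters} a set $S$ of squares at distinct constraints if the following holds for every
slot $x$: however we pick one listed letter for $x$ in each square of $S$ that involves $x$,
some type in $\cG_x$ has all the picked letters. Thus $g_c$ is non-additive on $\cG$ iff $\cG$
shatters a single square at $c$. Let $\operatorname{sh}(\cG)\ge1$ be the number of sets
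shattered by $\cG$, including the empty set.

\begin{lemma}\label{lem:shatter}
Every shattered set has size $O(\nu)$. Hence $\operatorname{sh}(\cG)\le2^{O(\nu\log k)}$.
\end{lemma}

\begin{proof}
Let the squares be at $c_1,\dots,c_h$. Apply Lemma~\ref{lem:context} with $z_i=\tau\Theta_{c_i}$
and keep the squares indexed by $I$. They are still shattered. Add one user for each slot
$x$, owning the kept squares that list two letters for $x$. For each choice of its bits,
give it a type in $\cG_x$ that has the corresponding listed letters in all kept squares
involving $x$.

All the resulting relations are complete, because of the slots $x_r$. By (G1), the slots
outside $L_{c_i}$ have letters in $\Theta_{c_i}$ at $c_i$, so the value of $c_i$ is $g_{c_i}$. This
value depends only on the two bits of the square and has non-zero mixed difference. We
have a system of size $\Omega(h)$.
\end{proof}

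The proof of the next lemma adapts an argument of Alon, Hanneke, Holzman and
Moran~\cite{AHHM}, who use the number of shattered sets as a potential.

\begin{lemma}\label{lem:boxes}
The box $\cF_1\times\dots\times\cF_s$ can be partitioned into $2^{O(\nu\log^2k)}$ boxes on each
of which every $g_c$ is additive. The partition can be found in time $2^{O(\nu\log^2k)}$.
\end{lemma}

\begin{proof}
Suppose that $g_c$ is not additive on a box $\cG$, and take a square $Q$ at $c$ shattered by
$\cG$. It lists at most $K+1$ pairs $(x,\sigma)$ of a slot and a letter. For each pair, let
$\cG[x,\sigma]$ be the box obtained by keeping in $\cG_x$ only the types with letter $\sigma$ at
$c$. We claim that some listed pair satisfies
\begin{equation}\label{eq:drop}
 \operatorname{sh}(\cG[x,\sigma])\le\Bigl(1-\frac1{2K+2}\Bigr)\operatorname{sh}(\cG).
\end{equation}

Suppose not. A set shattered by a sub-box is shattered by $\cG$. So more than half of the
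sets shattered by $\cG$ are shattered by all the boxes $\cG[x,\sigma]$. Let $S$ be such a set.
It contains no square at $c$: for some slot $x\in L_c$, two of these boxes force different
letters at $c$, so no letter for $x$ is available in both. Moreover, $\cG$ shatters
$S\cup\{Q\}$. Indeed, if $\sigma$ is picked for a slot $x$ in $Q$, then the required type exists
because $\cG[x,\sigma]$ shatters $S$. Slots outside $L_c$ have no new requirement. The sets $S$
and $S\cup\{Q\}$ are all distinct, so $\cG$ shatters more than $\operatorname{sh}(\cG)$ sets.
This contradiction proves the claim.

Split $\cG$ into a box $\cG[x,\sigma]$ satisfying~\eqref{eq:drop} and its complement, which is
also a box, and recurse on both. Consider a path from the root of the recursion. By
Lemma~\ref{lem:shatter}, it takes the first branch $O(\nu\log k)$ times. Each use of the second
branch permanently removes one letter of one slot of $L_c$ at one constraint $c$. This happens
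at most $Kq|\cC|$ times. So paths have length $k^{O(1)}$, and a leaf is determined by the
positions of its $O(\nu\log k)$ first branches. This bounds the number of leaves.

Shattering is preserved under taking subsets. It can be tested in time $2^{O(k)}$ by
counting the patterns of listed letters that occur in each $\cG_x$. Hence the shattered
sets can be listed in time $2^{O(\nu\log k)}$ at each node of the recursion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Consider a good frame and a box $\cG$ of its partition. On $\cG$, write
$g_c=\sum_xg_{c,x}(T_x)$ for each $c$. Such functions are found by varying one slot at a
time from a fixed member of the box.

We build a layered acyclic digraph in which the $i$-th arc of a path chooses the type of
the $i$-th user. A node records its layer, the set of filled slots, and the current trace
of each class. A user $u$ may take a type $T\in\cF_0$ at cost $\omega(u,T)$, leaving the record
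unchanged. Alternatively, $u$ may fill a vacant slot $x$ with a type $T\in\cG_x$, at cost
$\omega(u,T)+\sum_c\lambda_cg_{c,x}(T)$. In that case the traces of the classes containing $x$ are
updated. At the source no slot is filled. At the sink all slots are filled and all
classes have their prescribed traces.

The digraph has $2^{O(s+p\ell+k)}n=2^{O(\nu\log^2k)}n$ arcs. By Lemma~\ref{lem:local}, each
source--sink path describes a complete relation and has the cost of that relation. By
Lemmas~\ref{lem:cover} and~\ref{lem:boxes}, each complete relation is described by a path for
some frame and box. Join all these digraphs at their sources and at their sinks. A shortest
path gives an optimal relation.

The unit flows in this acyclic digraph are the convex combinations of its source--sink
paths. Let $\xi_{u,T}$ be the flow on the arcs that give $u$ the type $T$. Require $\theta$ to be
at least the cost of the flow with the terms $\omega$ omitted. This is an exact formulation.
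\end{proof}

\section{Lower bounds}\label{sec:lower}

We have no control over which pairs of users interact in a system. We therefore combine
two copies of it to obtain connections that can be placed freely. We then arrange these
connections as a routing network.

\begin{lemma}\label{lem:regular}
On $8k'$ resources there is a system whose $k'^{O(1)}$ users are divided into $s\ge8$
\emph{terminals} and some \emph{relays}, with the following properties.
\begin{enumerate}
\item[(i)] Every index is owned by one terminal and one relay.
\item[(ii)] Every terminal owns exactly $d$ indices, and $sd=\Omega(\nu_\Gamma(k')/\log k')$.
\item[(iii)] For each $i$ there are an integer $\kappa_i>0$ and integer-valued functions
$\alpha_i,\alpha_i'$ such that
$2\varphi_i(\beta,\beta')=\kappa_i|\beta-\beta'|+\alpha_i(\beta)+\alpha'_i(\beta')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a largest system on $k'$ resources. We use Lemma~\ref{lem:basic} throughout. Split the
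users into two sides so that at least half of the indices have an owner on each side, and
discard the other indices. Group the users on the first side who still own an index by
$\lfloor\log_2|J_x|\rfloor$. There are at most $1+\log_2k'$ groups. Let the terminals be the group
that owns the most indices, and let $d$ be the corresponding power of two. Keep $d$ indices
for each terminal and discard all others. All remaining users are relays.

By exchanging the names of the two values of a bit, we can make each mixed difference
negative, say $-\kappa_i$. Then (iii) follows from $|\beta-\beta'|=\beta+\beta'-2\beta\beta'$.
Finally, take eight copies with disjoint resources and users.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Let $k'=\lfloor k/368\rfloor$ and take the system of Lemma~\ref{lem:regular}. It is the advice.
By Lemma~\ref{lem:basic}(iv), $sd=\Omega(\nu/\log k)$.

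\emph{Cables.} A \emph{bundle} consists of two copies of the system on disjoint resources.
Each relay is played in both copies by a single user, who must choose the same bits in
both. Each terminal gives two roles, one in each copy, which we call the \emph{ends} of a
\emph{cable}. Suppose that the two owners of every index agree on its bit. Then the two
ends of each cable carry the same $d$ bits. Conversely, any values on the $s$ cables arise in
this way, since the relays can choose their bits accordingly.

\emph{The network.} Let $t=2^g$ be largest with $4gt\le s$. Then $t\ge2$, and
$N=td=\Omega(\nu/\log^2k)$. Take the Bene\v s network of (K2). Identify each node of the first
level with the corresponding node of the last, and call these nodes \emph{outer}. Replace
each edge by three parallel edges. The resulting multigraph has no loops and has maximum
degree $12$, so its edges split into $23$ matchings. Each has at most $4gt\le s$ edges.

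Use one bundle for each matching and one cable for each edge. Create a user for each
node, who plays one end of each incident cable. This user has at most one role in each
bundle. Each end of an unused cable is played by a new user. So far we have used
$23\cdot2\cdot8k'\le k$ resources. One further user holds the rest.

\emph{The formula.} Let $\Phi$ have at most $N$ clauses, each with at most three literals.
Assign at most $d$ clauses to each outer node. Order the occurrences of each variable
cyclically, and let each occurrence send a one-bit message to the next. An outer node sends
at most $3d$ messages and receives at most $3d$. By K\H{o}nig's edge-colouring theorem, the
messages split into $3d$ partial permutations of the outer nodes. Route each of these by
(K2). Each edge of the Bene\v s network carries at most $3d$ messages, so each message can be
given its own bit on the three cables replacing that edge.

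An inner node permits those values on its cables for which every message enters and
leaves with the same value. An outer node permits those values for which each of its
occurrences sends the value that it receives, and these values of the variables satisfy
its clauses. The cable values permitted by all nodes encode exactly the satisfying
assignments of $\Phi$.

\emph{The costs.} Each user now has a list of permitted choices of bits. A choice gives a
type, namely the union of the types of the user's roles. By Lemma~\ref{lem:basic}(ii), the
type determines the choice. Put $\lambda_c=2$ for the constraints of all copies of the system,
and $\lambda_c=0$ otherwise. For a type $T$ on the list of $u$, let $-\omega(u,T)$ be the sum of the
terms $\alpha_i$ and $\alpha'_i$ belonging to the bits of $u$. For every other type, let
$\omega(u,T)$ be so large that any relation using it has positive cost. A value $k^{O(1)}$ suffices.

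If all users have listed types, then the relation is complete. A user without a role in a
copy has letter $0$ at its constraints and does not affect them. So, by
Lemma~\ref{lem:regular}(iii), the total cost is the sum of $\kappa_i$ over the indices, in all
copies, whose owners disagree. Hence all complete relations have non-negative cost, and those
of cost zero encode exactly the satisfying assignments. There are $k^{O(1)}$ users, and the
table $\omega$ can be written in time $2^{O(k)}$. This proves (c).

\emph{Exact formulations.} The inequality $\theta+\sum\omega(u,T)\xi_{u,T}\ge0$ is valid for $E$.
The vertices of the face that it defines are the relations of cost zero. On this face, the
value of a variable of $\Phi$ is linear in $\xi$. Indeed, for an outer node $u$ at which the
variable occurs, it is the sum of $\xi_{u,T}$ over the listed types that set it to $1$. Thus the
face maps linearly onto the convex hull of the satisfying assignments.

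Take a graph from (K3) with $\Theta(N)$ vertices, and with at most $N$ vertices and edges in
total. Let $\Phi$ have a clause $\neg v\vee\neg v'$ for each edge $vv'$ and a clause $v\vee\neg v$
for each vertex. The convex hull is then the independent set polytope. So $E$ has
extension complexity $2^{\Omega(N/\log N)}=2^{\Omega(\nu/\log^3k)}$, which proves (b).
\end{proof}

\section{Binary constraints}\label{sec:binary}

All the standard constraints of~\cite{BCGW} have arity at most two. For a binary template,
the non-zero letters are $10$, $01$ and $11$. Call the template \emph{coupled} if
\begin{equation}\label{eq:coupled}
 w(z+2e_{10})-2w(z+e_{10}+e_{11})+w(z+2e_{11})\ne0
\end{equation}
for some $z$ with $z_{01}\ge\tau$, or if this holds after exchanging $10$ and $01$. It suffices
to try vectors with entries at most $\tau$.

\begin{theorem}\label{thm:binary}
Let $\Gamma$ be a non-trivial finite language of capped templates of arity at most two.
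Then $\nu_\Gamma(k)=\Theta(k^2)$ if some template is coupled, and $\nu_\Gamma(k)=\Theta(k)$ otherwise.
\end{theorem}

\begin{proof}
We know that $\nu=\Omega(k)$ and $\nu\le|\cC|=O(k^2)$. Suppose that~\eqref{eq:coupled} holds.
Split $R$ into left and right halves. Give each left resource two users of its own, who
choose their right resources freely. Add $z_{10}$ users holding the left half, $z_{01}$ holding
the right half, and $z_{11}$ holding everything. At a left--right pair $(r,r')$, the users of
other left resources have letters $00$ or $01$, which have no effect. So these pairs form a
system of size $\lfloor k^2/4\rfloor$.

For the other direction, by Lemma~\ref{lem:basic}(i) it suffices to bound systems for one binary
template $w$ that is not coupled. Fix $z_{01}\ge\tau$ and the sum $z_{10}+z_{11}$. Then $w$ is affine
in $z_{11}$. If the sum is at least $2\tau+1$, the values at $z_{11}=\tau$ and $z_{11}=\tau+1$ both
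equal $w(\tau\Sigma)$. Therefore
\begin{equation}\label{eq:flat}
 z_{01}\ge\tau\ \text{ and }\ z_{10}+z_{11}\ge2\tau+1\quad\Longrightarrow\quad w(z)=w(\tau\Sigma).
\end{equation}
The same holds with $10$ and $01$ exchanged.

Take a system. Let $H_r$ be the set of users who hold $r$ for some choice of their bits.
Call an index with scope $(r,r')$ \emph{large} if $|H_r|,|H_{r'}|>3\tau+3$. At a large index $i$,
fewer than $\tau$ non-owners can have letter $01$. Otherwise we could give $\tau$ of them this
letter and let $2\tau+1$ further non-owners hold $r$. Then $\varphi_i$ would be constant
by~\eqref{eq:flat}. The same bound holds for $10$.

Choose a spanning forest of the graph on $R$ formed by the scopes of the large indices.
We attach Boolean functions of their types, called \emph{attributes}, to the users.
\begin{itemize}
\item If $|H_r|\le4\tau+5$, each user in $H_r$ has an attribute saying whether it holds $r$.
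\item For each edge $rr'$ of the forest, each user who can hold exactly one of $r,r'$ has two
attributes that encode $\mathbf 1[r\in T]-\mathbf 1[r'\in T]$.
\end{itemize}
There are $O(k)$ attributes in total. If a user has $m$ attributes, they determine at most
$m$ of its bits. So it suffices to show that, for each index, the bit of at least one owner is
determined by that owner's attributes.

Suppose that this fails for an index with scope $(r,r')$. Then each owner has two types with
equal attributes and different values of the bit. However the non-owners choose, the four
combinations of these types give a non-zero mixed difference. Up to symmetry there are
three cases, and in each we make the mixed difference zero.

If $|H_r|,|H_{r'}|\le4\tau+5$, the two types of an owner have the same letter.

If $|H_r|\le3\tau+3$ and $|H_{r'}|>4\tau+5$, let $\tau$ non-owners from $H_{r'}\setminus H_r$ have letter
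$01$. The two types of each owner agree on $r$. An owner who does not hold $r$ has no effect on
the value. If both hold $r$, the mixed difference is zero because $w$ is not coupled.

If the index is large, at least $\tau$ non-owners in $H_r$ cannot have letter $10$. Give them letter
$11$. Summing along the forest path from $r$ to $r'$ shows that the attributes of an owner determine
$\mathbf 1[r\in T]-\mathbf 1[r'\in T]$. Its two letters are therefore equal or are $00$ and $11$.
Either way, its choice has no effect.
\end{proof}

Table~\ref{tab:standard} lists some consequences. For existential separation of duty and
universal binding of duty, the value is constant once $z_{01}\ge\tau$ or $z_{10}\ge\tau$, so the
template is not coupled. A non-constant capped function of $z_{11}$ is not affine, so it is
coupled.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Constraint & Value depends on & $\nu$\\
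\midrule
Cardinality bounds & $|A(r)|$ & $\Theta(k)$\\
Existential separation of duty & whether $z_{10}+z_{01}=0$ & $\Theta(k)$\\
Universal binding of duty & $\max(z_{10},z_{01})$ & $\Theta(k)$\\
Constraint~\eqref{eq:example}, $j=1$ & whether $(z_{10},z_{11})=(0,1)$ & $\Theta(k)$\\
Existential binding of duty & whether $z_{11}=0$ & $\Theta(k^2)$\\
Universal separation of duty & $z_{11}$ & $\Theta(k^2)$\\
Constraint~\eqref{eq:example}, $j=2$ & whether $(z_{10},z_{11})=(0,2)$ & $\Theta(k^2)$\\
\bottomrule
\end{tabular}
\caption{Interaction dimension for non-trivial capped penalties.}\label{tab:standard}
\end{table}

\section{Constraints with a single counter}\label{sec:counter}

Many constraints of higher arity count the users whose letters lie in one set
$\rho\subseteq\Sigma\setminus\{0\}$. Let $\NRD_\rho(k)$ be the largest $h$ for which there are scopes
$c_1,\dots,c_h$ and types $T_1,\dots,T_h$ with $T_j|c_i\in\rho$ iff $i=j$. This is the
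\emph{non-redundancy}~\cite{BCK} of the Boolean relation $\Sigma\setminus\rho$, for scopes without
repeated variables. It is the size of a largest instance on $k$ variables in which no
constraint is implied by the others.

\begin{theorem}\label{thm:counter}
Let $w(z)=f(\sum_{\sigma\in\rho}z_\sigma)$, where $f(m)=f(\tau)$ for all $m\ge\tau$, and suppose that
$w$ is non-constant on complete count vectors. Then $\nu_{\{w\}}(k)=\Theta(\NRD_\rho(k))$.
\end{theorem}

\begin{proof}
Letters outside $\rho$ have no effect, and all letters in $\rho$ have the same effect. Since
$\cl(\emptyset)\ne\Sigma$, we have $\cl(\emptyset)=\Sigma\setminus\rho$. So Lemma~\ref{lem:diagonal}
gives $\NRD_\rho(k)=O(\nu)$.

Conversely, take a system of size $h$. Let $P_i$ be the set of users who can have a letter in
$\rho$ at $c_i$. It contains fewer than $\tau$ non-owners, since otherwise $\varphi_i$ would be the
constant $f(\tau)$. Thus $|P_i|\le\tau+1$.

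Let $x$ be an owner of $i$. Fix the choices of all other users so that the value of $c_i$ depends
on $\beta_x(i)$. This value also depends only on whether the letter of $x$ lies in $\rho$. Hence the
letter lies in $\rho$ for exactly one value of $\beta_x(i)$, whatever the other bits of $x$ are. So we
may choose an owner $x_i$ of each index $i$ and a type $T_i$ of $x_i$ such that, for $j\in J_{x_i}$,
we have $T_i|c_j\in\rho$ iff $j=i$.

Mark each user independently with probability $1/2$. Keep $i$ if $x_i$ is the only marked user
in $P_i$. Some outcome keeps at least $2^{-\tau-1}h$ indices. Let $i\ne j$ be kept. If $x_i=x_j$, then
$T_i|c_j\notin\rho$ by the choice of $T_i$. Otherwise $x_i\notin P_j$, and again $T_i|c_j\notin\rho$.
Hence $\NRD_\rho(k)\ge2^{-\tau-1}h$.
\end{proof}

For example, the requirement that some user holds all of $a$ given resources has
$\nu=\Theta(k^a)$: take every $a$-subset as a scope and as a type. Thus every positive integer
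occurs as an exponent. In contrast, the requirement that some user holds an odd number of
$a$ given resources has $\nu=\Theta(k)$ for every $a$, because a non-redundant set of homogeneous
parity equations is linearly independent.

\section{Related work and discussion}\label{sec:related}

The closest work is that of Crampton \emph{et al.}~\cite{CEGKM}, which builds on~\cite{BCGW}.
Their general lower bound concerns the class of all user-independent constraints, and uses
constraints whose arities and thresholds grow with the input. Theorem~\ref{thm:main} gives
nearly matching bounds for each capped language separately. For the first three rows of
Table~\ref{tab:standard} taken together, it gives exponent $O(k\log^2k)$, where their general
bound has exponent $O(k^4)$.

The two settings are not nested. The algorithms in~\cite{CEGKM} allow unbounded monotone
penalties, which we cover only when they are sums over users. We allow non-monotone user
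costs, and this can change the answer. With monotone costs, universal separation of duty
is solved in time $O^*(2^{k\log k})$~\cite{CEGKM}, because one user per resource suffices.
Once understaffing is penalized, a capped version of the same constraint has dimension
$\Theta(k^2)$. So the assumption on costs in Theorem~\ref{thm:main}(c) is a substantive one.

Algorithms for workflow satisfiability enumerate patterns, which identify plans that the
constraints cannot distinguish~\cite{CCGGJ,CGK}. Constraint~\eqref{eq:example} with $j=1$ shows
that the analogous method for APEP can lose a factor of nearly $k$ in the exponent. Our boxes
are coarser: the values of the constraints may vary on a box, provided that they vary
additively. Karapetyan and Gutin~\cite{KG} advocate formulations that let general-purpose
solvers exploit parameterized structure. Theorem~\ref{thm:main} determines how large such a
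formulation must be, for capped languages, if its linear relaxation is to be exact. It does
not bound the running time of solvers that branch.

Several ingredients come from other areas. The potential in Lemma~\ref{lem:boxes} was used
in~\cite{AHHM} to disambiguate partial concept classes. Here the shattered objects are
interactions between users, and the outcome is an additive decomposition. Frames use
colour coding~\cite{AYZ}. Obtaining hardness by routing a formula through a sparse network
follows Marx~\cite{Marx}, and Bene\v s networks were used for this purpose by Curticapean
\emph{et al.}~\cite{CDNW}. The passage from a dynamic program to a linear program is
standard~\cite{MRC}.

Non-redundancy was introduced by Bessiere, Carbonnel and Katsirelos~\cite{BCK}. It is known
to govern sparsification~\cite{BG} and streaming~\cite{SV} for constraint satisfaction, and the
counting argument in Lemma~\ref{lem:traces} is familiar in that setting.
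Theorem~\ref{thm:counter} turns any bound on the non-redundancy of a Boolean relation that
contains the zero tuple, and is not the full relation, into a bound for policy design.

\section{Concluding remarks}\label{sec:conclusion}

For finite languages of capped constraints with arbitrary user costs, the interaction
dimension determines the size of exact formulations of \vapep{} up to polylogarithmic
factors in the exponent. It also gives an algorithm and a nearly matching reduction from
3-SAT. For binary constraints, the order of growth of the dimension can be read from the
table of penalties.

Three questions remain. The first is to close the polylogarithmic gap. Our constants also
grow quickly with the arity and the cap, and we make no claim about practical running
times. The second is to classify languages without a cap, such as those with modular
counting or with thresholds that grow with the number of users. The third is to find the
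right invariant when user costs are monotone and understaffing carries no linear penalty.
Theorem~\ref{thm:main}(a) still applies in that case, but its running time need not be optimal.

\end{document}
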